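# The Computational Value of a Pre-Trained Model in Online Decision-Making under Missing Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit learner sees only some covariates and holds a pre-trained generative model for the rest. The model can be corrected by tuning $p$ parameters, and its error is of order $p^{-\alpha}$. With unlimited computation, the regret grows like $\sqrt T$ for every $\alpha$. We show that in polynomial time the accuracy of the model sets the rate. We give a polynomial-time algorithm with regret $\widetilde O(T^{\kappa(\alpha)})$, up to factors polynomial in the dimensions, where
$$\kappa(\alpha)=\frac12+\max\Big\{\frac1{2+8\alpha},\ \frac1{3+4\alpha}\Big\}.$$
It needs only samples from the pre-trained model and allows covariates missing not at random. For $\alpha\le1/4$, no polynomial-time algorithm has a smaller exponent under the noisy $k$-XOR conjecture. The same exponent is optimal in that range for Gaussian covariates missing at random with linear rewards. For $\alpha>1/4$, a smaller exponent would solve a planted problem that we prove hard for low-degree tests.

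## 1 Introduction

A physician often chooses a treatment before every test result is in, and a seller sets a price without knowing the buyer's income. These are contextual bandit problems in which some covariates are missing. A pre-trained generative model can fill the gaps. However, it was fitted to other data, and people who withhold a value need not resemble those who report it.

Hu and Simchi-Levi (2025) analyze this situation. For an arbitrary missingness mechanism, they bound the regret of plug-in imputation by an estimation term plus $T\sqrt{K\mathcal E}$. Here $K$ is the number of actions, and the *model elasticity* $\mathcal E$ measures the effect of imputation error on rewards. They calibrate the model when missingness depends only on an always-observed context. Calibration with covariates missing not at random (MNAR) is their first open direction.

When the correction has finitely many parameters, there is no statistical obstacle. Least squares on the rewards leads to $\sqrt T$ regret even if the pre-trained model is poor. But this least-squares problem is nonconvex, and exhaustive search takes exponential time. A pre-trained model supplies a starting point for the search, which leads to our question:

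> *How fast can a polynomial-time learner remove the bias of a pre-trained model, and how does the answer depend on the accuracy of that model?*

### 1.1 Our Contribution

We study two settings. In Model I, a black-box generative model is corrected by a log-linear tilt, and the missingness may be MNAR. In Model II, the covariates are Gaussian and missing at random (MAR), and the covariance must be corrected.

1. **Algorithm (Theorem 3).** In both models, the exponent $\kappa(\alpha)$ is attained in polynomial time for every $\alpha>0$. This result is unconditional.
2. **Optimality for $\alpha\le1/4$ (Theorem 4).** Under the noisy $k$-XOR conjecture, every polynomial-time algorithm has exponent at least $\frac12+\frac1{2+8\alpha}$, in both models.
3. **Optimality for $\alpha>1/4$ (Theorems 5 and 6).** In Model I, an exponent below $\frac12+\frac1{3+4\alpha}$ would solve an explicit planted problem. We prove that low-degree tests fail on it. Its hardness for all polynomial-time tests is a new conjecture.

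| Error of the pre-trained model | constant | $p^{-1/8}$ | $p^{-1/4}$ | $p^{-1}$ |
|---|---|---|---|---|
| Regret, unlimited time | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ |
| Regret, polynomial time | $T^{1-o(1)}$ | $T^{5/6}$ | $T^{3/4}$ | $T^{9/14}$ |

Two conclusions need only the XOR conjecture. Regret $T^{1-c}$ is efficiently attainable for some $c>0$ exactly when $\alpha>0$. And no finite $\alpha$ restores the exponent $1/2$.

### 1.2 Roadmap of the Paper

Section 3 defines the models. Section 4 gives the algorithm and its guarantees, and Section 5 states the lower bounds. The proofs are in the appendices.

## 2 Related Works

**Bandits with Missing Covariates.** Jang et al. (2022) and Dasarathy et al. (2026) study linear bandits with randomly erased coordinates. Hu and Simchi-Levi (2025) and Yan et al. (2025) impute with a pre-trained model and pay an additional term for its error. To our knowledge, the best polynomial-time regret has not previously been determined as a function of that error.

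**Computation with Incomplete Data.** Fotakis et al. (2021) and Kalavasis et al. (2026) study Gaussian mean estimation from coarse data. Verchand et al. (2026) give evidence of statistical–computational gaps under MNAR contamination. Those results concern parameter estimation. Our lower bounds apply to arbitrary decision rules, which need not estimate any parameter.

**Relaxations and Average-Case Hardness.** Barak and Moitra (2016) connect convex relaxations for tensor completion to XOR refutation, and that connection guides our analysis. Our relaxation generalizes the max-norm ball (Srebro and Shraibman, 2005). Our second planted problem is inspired by Hsieh and Kothari (2022), who give evidence that random polynomial systems stay hard up to the linearization threshold.

**Other Borrowed Tools.** We use inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) with the epoch analysis of Simchi-Levi and Xu (2022), and offset complexities (Liang et al., 2015). The reductions use Gaussianization and cloning (Ma and Wu, 2015; Brennan et al., 2018). The steering step in Appendix C is related to localization of controlled random walks (Gurel-Gurevich et al., 2014).

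### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|u\|_I^2=\sum_{i\in I}u_i^2$. The function $\operatorname{clip}$ truncates to $[-1,1]$. *Negligible* means $p^{-\omega(1)}$. Real numbers are handled to polynomially many bits, and we suppress rounding errors.

## 3 Problem Setup

Rounds are i.i.d. In round $t$, nature draws covariates $z_t$ and a set $b_t$ of observed coordinates. The decision maker (DM) sees $o_t=(b_t,(z_t)_{b_t})$, picks one of $K$ actions $a_t$, and receives
$$r_t=f^*(z_t,a_t)+\xi_t,\qquad |\xi_t|\le1,\quad \mathbb E[\xi_t\mid z_t,b_t,a_t]=0.$$
An ordinary context is a block of coordinates that is never missing. Define
$$\mu(o,a)=\mathbb E[f^*(z,a)\mid o],\qquad \operatorname{Reg}(T)=\mathbb E\sum_{t\le T}\Big(\max_a\mu(o_t,a)-\mu(o_t,a_t)\Big).$$
Hu and Simchi-Levi compare with an oracle that sees all of $z_t$. Their regret exceeds ours by $T(\mathbb E\max_af^*-\mathbb E\max_a\mu)$, which no algorithm can affect.

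Fix a known *accuracy* $\alpha\ge0$, let $p\ge2$, and put $\delta=p^{-\alpha}/4$.

**Model I (black-box generative model).** The DM can sample from a pre-trained law $\widetilde P(\cdot\mid o)$ and evaluate features $\psi(o,z)\in[-1,1]^p$ and $\varphi(z,a)\in[-1,1]^d$. For unknown $\beta\in[-1,1]^p$ and $\theta\in[-1,1]^d$,
$$P(dz\mid o)\propto e^{\langle\beta,\psi(o,z)\rangle}\widetilde P(dz\mid o),\qquad|\langle\beta,\psi\rangle|\le\delta,\qquad f^*=\langle\theta,\varphi\rangle\in[-1,1].$$

Nothing else is assumed about the missingness. For example, suppose $\widetilde P$ is correct for respondents, and the log-odds of nonresponse equal $\langle\beta,\psi\rangle$ plus any function of the context. This is the exponential-tilting MNAR model (Kim and Yu, 2011), and it has the form above.

**Model II (Gaussian, MAR).** Here $z\sim N(0,\Sigma)$ in $\mathbb R^d$, and $P(b\mid z)$ depends on $z$ only through $z_b$ (Rubin, 1976). The DM knows $\widetilde\Sigma\succ0$ and symmetric matrices $A_1,\dots,A_p$. For unknown $\beta$ and $\theta_a$,
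$$\Sigma=\widetilde\Sigma+\sum_i\beta_iA_i,\qquad(1-\delta)\widetilde\Sigma\preceq\Sigma\preceq(1+\delta)\widetilde\Sigma,\qquad f^*(z,a)=\theta_a^\top z,\quad\theta_a^\top\widetilde\Sigma\theta_a\le2.$$

**Definition.** An algorithm is *efficient* if it runs in time polynomial in $K,d,p,T$. It *attains exponent* $\kappa$ if, for some constant $C$, it has $\operatorname{Reg}(T)\le(Kdp)^CT^\kappa$ for all $T$ and all instances of accuracy $\alpha$. We write $\kappa_{\rm I}(\alpha)$ and $\kappa_{\rm II}(\alpha)$ for the infima of efficiently attainable exponents.

Without the time limit both exponents are $1/2$, since $\mu$ lies in a Lipschitz family with at most $p+Kd$ parameters (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022).

## 4 Algorithmic Framework

### 4.1 Decision-Making Algorithm

The outer loop is inverse gap weighting over doubling epochs. The new component is the regression oracle $\mathsf{Lift}$ of Section 4.3. Its error bound is denoted by $\mathsf{Err}$.

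> **Algorithm 1.** Set $\hat f_1=0$. For each epoch $m=1,2,\dots$, of length $2^m$:
>
> 1. Put $\gamma_m=\sqrt{K/\mathsf{Err}(2^{m-1})}$.
> 2. In each round, observe $o$ and compute $\hat f_m(o,\cdot)$ and a maximizer $\hat a$.
> 3. Play each $a\ne\hat a$ with probability $1/\big(K+\gamma_m(\hat f_m(o,\hat a)-\hat f_m(o,a))\big)$, and play $\hat a$ otherwise.
> 4. After the epoch, let $\hat f_{m+1}$ be $\mathsf{Lift}$ applied to the data of this epoch.

### 4.2 Higher-Order Model Elasticity

Model elasticity bounds the whole imputation error by one number. We instead expand $\mu$ in powers of the error of the pre-trained model. The term of order $j$ has about $p^j$ unknown coefficients. The next lemma writes it as an inner product of two bounded vectors, each linear in only about $p^{j/2}$ unknowns.

**Lemma 1.** Fix $k\ge0$ and $n\ge1$. Let $\rho=2\delta$ and $B=C_0d\log(2n)$, for a large absolute constant $C_0$. In either model there are vectors $\omega_j\in\mathbb R^{D_j}$, $0\le j\le k$, depending only on the unknown parameters, with
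$$D_j\le2Kd\,p^{\lceil j/2\rceil},\qquad\|\omega_j\|^2\le(5Kdp)^{j+1}.$$
A randomized procedure, running in time $\operatorname{poly}(K,d,n,p^{k+1})$, maps $(o,a)$ to matrices $L_j,R_j$ such that:

(i) $\|L_j\omega_j\|^2\le B\rho^j$ and $\|R_j\omega_j\|^2\le B\rho^j$;

(ii) under any policy, $\ \mathbb E\big(\mu(o,a)-\sum_{j\le k}\langle L_j\omega_j,R_j\omega_j\rangle\big)^2\le B(\rho^{2k+2}+1/n)$.

### 4.3 Lifted Empirical Risk Minimization and Its Oracle Inequality

Define
$$G_j=\tfrac12(L_j^\top R_j+R_j^\top L_j),\qquad C_j=\tfrac12(L_j^\top L_j+R_j^\top R_j),$$
so that $-C_j\preceq G_j\preceq C_j$. We replace $\omega_j\omega_j^\top$ by a positive semidefinite variable and keep property (i) as a constraint.

> **Algorithm 2 ($\mathsf{Lift}$).** The input is $2n$ triples $(o_i,a_i,r_i)$ and a query $(o,a)$. Each call uses fresh randomness.
>
> 1. Draw $i^*$ uniformly from $\{n+1,\dots,2n\}$, and replace $(o_{i^*},a_{i^*})$ by the query.
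> 2. Put $k=\lfloor\alpha^{-1}(1-\kappa(\alpha))\log_pn\rfloor$. Compute the matrices $G_{j,i},C_{j,i}$ of each of the $2n$ pairs, independently.
> 3. Let $\mathcal H\subset\mathbb R^{2n}$ be the set of vectors $h_i=\sum_{j\le k}\langle X_j,G_{j,i}\rangle$ with
> $$X_j\succeq0,\qquad\operatorname{tr}X_j\le(5Kdp)^{j+1},\qquad\langle X_j,C_{j,i}\rangle\le B\rho^j\quad\text{for all }i\le2n.$$
> 4. Find $\hat h\in\mathcal H$ minimizing $\sum_{i\le n}(h_i-r_i)^2$ to within $1$, and return $\hat h_{i^*}$.

Since $1-\kappa(\alpha)\le2\alpha$, we have $p^k\le n^2$. Step 4 is therefore a convex program of polynomial size. Its domain is bounded and contains a ball around a small multiple of the identity, so the ellipsoid method solves it in polynomial time.

**Theorem 2.** Let $\alpha>0$. Suppose the data and the query are i.i.d. under a fixed policy. In either model, for an absolute constant $C$,
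$$\mathbb E\big(\hat h_{i^*}-\mu(o,a)\big)^2\le\mathsf{Err}(n):=(Kdp\log4n)^C\,n^{-2(1-\kappa(\alpha))}.$$

The two branches of $\kappa$ arise as follows. Fitting order $j$ costs the smaller of $p^j/n$ and $\rho^jp^{j/4}/\sqrt n$, while dropping it costs $\rho^{2j}$. The middle quantity grows with $j$ when $\alpha<1/4$ and decays when $\alpha>1/4$.

### 4.4 Statistical Guarantee of Algorithm 1

**Theorem 3.** For every $\alpha>0$ and in both models, Algorithm 1 is efficient and
$$\operatorname{Reg}(T)\le(Kdp\log4T)^{C}\,T^{\kappa(\alpha)}$$
for an absolute constant $C$.

## 5 Limits of Pre-Trained Model Calibration

Let $s$ be a uniformly random secret in $\{\pm1\}^p$. For $e\in[p]^k$, put $\chi_e(s)=\prod_ls_{e_l}$. In this section $k$ is constant and $p\to\infty$. A test *succeeds* if both of its error probabilities tend to zero.

**Noisy XOR.** The input is $N$ items $(e,\ell)$, independent given $s$. Each $e$ consists of $k$ distinct uniformly random indices. In the planted case, $\ell$ is $\chi_e(s)$ flipped with probability $1/10$. In the null case, $\ell$ is an independent uniform sign.

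**Conjecture A.** For every $\nu<1/2$ and all large $k$, no polynomial-time test succeeds on noisy XOR with $N=\lceil p^{\nu k}\rceil$.

This standard conjecture, also called sparse LPN, goes back to Feige (2002) and Alekhnovich (2003). Sum-of-squares lower bounds support it (Kothari et al., 2017). The easy instances of Błasiok et al. (2026) use specially built hypergraphs rather than random ones.

**Theorem 4.** Under Conjecture A, for every $\alpha\ge0$,
$$\min\{\kappa_{\rm I}(\alpha),\kappa_{\rm II}(\alpha)\}\ge\frac12+\frac1{2+8\alpha}.$$
In particular, $\kappa_{\rm I}(\alpha)=\kappa_{\rm II}(\alpha)=\kappa(\alpha)$ for $0\le\alpha\le1/4$.

The reward function is known in all our hard instances. In Model I, each record is fully observed with probability $1/2+O(\delta)$, whatever its value. In Model II, the mechanism is known and $I\preceq\Sigma\preceq3dI$.

The Gaussian case is the delicate one, because pairwise correlations would normally reveal the secret. We place secret signs on the links of a Gaussian chain. If every interior measurement equals zero, the likelihood depends on those signs only through their product. A MAR mechanism cannot discard values it has read. It can, however, keep taking weaker measurements until their weighted sum is almost exactly zero.

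For the second branch, we use sums of parities that nearly cancel.

**Planted Sums.** Let $M=2p$, and let $Q$ be the least power of two with $Q\ge p^{k/4}$. Let $\mathcal R=[M]\times\{0,\dots,\log_2Q-1\}$, with weights $c_{(j,l)}=2^l$. Each of $N$ items is generated as follows.

1. Draw independent uniform tuples $e_r\in[p]^k$ for $r\in\mathcal R$.
2. Draw $u$ uniformly from $\{\pm1\}^{\mathcal R}$, conditioned on $v=\sum_rc_ru_r$ satisfying $|v|\le M$.
3. In the planted case set $\sigma_r=u_r\chi_{e_r}(s)$. In the null case let the $\sigma_r$ be independent uniform signs.
4. Reveal $(e_r,\sigma_r)_{r\in\mathcal R}$ and $\ell=v/M+N(0,1)$.

**Theorem 5.** Fix $\nu\in(0,1)$ and a large enough $k$, and let $N=\lceil p^{\nu k}\rceil$. Then
$$\sup_F\frac{|\mathbb E_{\rm planted}F-\mathbb E_{\rm null}F|}{\sqrt{\operatorname{Var}_{\rm null}F}}\to0,$$
where $F$ ranges over sums of functions that each depend on at most $p^{(1-\nu)/2}$ items.

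This is the usual low-degree evidence for hardness, in the samplewise form of Brennan et al. (2021). It does not cover Gaussian elimination. The window and the noise in $\ell$ are there to hide the low bits of $v$ from that attack.

**Conjecture B.** For every $\nu<1$ and all large $k$, no polynomial-time test succeeds on planted sums with $N=\lceil p^{\nu k}\rceil$.

**Theorem 6.** Under Conjecture B, $\kappa_{\rm I}(\alpha)\ge\frac12+\frac1{3+4\alpha}$. Under both conjectures, $\kappa_{\rm I}(\alpha)=\kappa(\alpha)$ for every $\alpha\ge0$.

## 6 Discussion and Future Directions

In these models, a more accurate pre-trained model does not change the statistical exponent, but it lowers the exponent that can be reached efficiently. Three questions remain.

First, it would be better to derive the second branch from a standard conjecture, and to decide whether it is tight in Model II. Second, our hard Gaussian mechanism is adaptive, so it is more general than the MAR condition of Hu and Simchi-Levi. Narrower mechanisms may allow smaller exponents. Third, our corrections are parametric, whereas their calibration class is nonparametric, and we do not treat that class.

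## References

- Abe, Long (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Alekhnovich (2003). More on average case vs approximation complexity. *FOCS*.
- Barak, Moitra (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.
- Błasiok, Lou, Rosen, Sudan (2026). Expanders meet Reed–Muller: easy instances of noisy k-XOR. arXiv:2604.04188.
- Brennan, Bresler, Hopkins, Li, Schramm (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.
- Brennan, Bresler, Huleihel (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.
- Dasarathy, Gattani, Jain (2026). Stochastic linear bandits with partially observed actions. arXiv:2607.08971.
- Feige (2002). Relations between average case complexity and approximation complexity. *STOC*.
- Foster, Rakhlin (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
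- Fotakis, Kalavasis, Kontonis, Tzamos (2021). Efficient algorithms for learning from coarse labels. *COLT*.
- Gurel-Gurevich, Peres, Zeitouni (2014). Localization for controlled random walks and martingales. *Electron. Commun. Probab.*
- Hsieh, Kothari (2022). Algorithmic thresholds for refuting random polynomial systems. *SODA*.
- Hu, Simchi-Levi (2025). Pre-trained AI model assisted online decision-making under missing covariates: a theoretical perspective. arXiv:2507.07852.
- Jang, Nepper, Chevrette, Handelsman, Hero (2022). High dimensional stochastic linear contextual bandit with missing covariates. arXiv:2207.11165.
- Kalavasis, Mehrotra, Zampetakis, Zhou, Zhu (2026). Mean estimation from coarse data: characterizations and efficient algorithms. arXiv:2602.23341.
- Kim, Yu (2011). A semiparametric estimation of mean functionals with nonignorable missing data. *JASA*.
- Kothari, Mori, O'Donnell, Witmer (2017). Sum of squares lower bounds for refuting any CSP. *STOC*.
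- Liang, Rakhlin, Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- Ma, Wu (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.*
- Meir, Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *JMLR*.
- Robins, Gill (1997). Non-response models for the analysis of non-monotone ignorable missing data. *Stat. Med.*
- Rubin (1976). Inference and missing data. *Biometrika*.
- Simchi-Levi, Xu (2022). Bypassing the monster. *Math. Oper. Res.*
- Srebro, Shraibman (2005). Rank, trace-norm and max-norm. *COLT*.
- Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- Verchand, Pensia, Haque, Kuditipudi (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.
- Yan, Zhang, Guo (2025). Learning with incomplete context: linear contextual bandits with pretrained imputation. arXiv:2510.09908.

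## Appendix A: Useful Mathematical Tools

Below, the $\varepsilon_i$ are independent uniform signs and the $g_i$ are independent standard normals.

**Lemma A.1 (contraction; Meir and Zhang, 2003).** Let $\mathcal U\subset\mathbb R^n$ and $A:\mathcal U\to\mathbb R$ be arbitrary, and let each $\phi_i$ be $\Lambda$-Lipschitz. Then
$$\mathbb E\sup_{u\in\mathcal U}\Big[A(u)+\sum_i\varepsilon_i\phi_i(u_i)\Big]\le\mathbb E\sup_{u\in\mathcal U}\Big[A(u)+\Lambda\sum_i\varepsilon_iu_i\Big].$$

**Lemma A.2 (Tropp, 2015, Theorem 4.1.1).** For symmetric $D\times D$ matrices $G_i$,
$$\mathbb E\Big\|\sum_ig_iG_i\Big\|\le\sqrt{2\Big\|\sum_iG_i^2\Big\|\log(2D)}.$$

## Appendix B: Proofs in Section 4

### B.1 Proof of Lemma 1

**Model I.** Fix $(o,a)$. Write $f=f^*(\cdot,a)$ and $g=\langle\beta,\psi(o,\cdot)\rangle$, and let $\widetilde{\mathbb E}$ average over independent draws $z^0,z^1,\ldots$ from $\widetilde P(\cdot\mid o)$. Expanding a geometric series and then the exponentials gives
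$$\mu=\frac{\widetilde{\mathbb E}[fe^g]}{1+\widetilde{\mathbb E}[e^g-1]}=\sum_{r\ge0}\ \sum_{\substack{j_0\ge0\\ j_1,\dots,j_r\ge1}}\frac{(-1)^r}{j_0!\cdots j_r!}\ \widetilde{\mathbb E}\Big[f(z^0)\prod_{l=0}^rg(z^l)^{j_l}\Big].$$
Exactly $2^j$ tuples $(j_0,\dots,j_r)$ have sum $j$, and each contributes at most $\delta^j$ in absolute value. So the series converges absolutely, and the orders above $k$ contribute at most $2\rho^{k+1}$.

Estimate each expectation of order $j\le k$ by $n$ independent trials. The total sampling error has $L_2$ norm at most $\sum_j\rho^j/\sqrt n\le2/\sqrt n$.

Put $\omega_j=(\theta\otimes\beta^{\otimes\lfloor j/2\rfloor},\,\beta^{\otimes\lceil j/2\rceil})$. Give $L_j$ and $R_j$ one row for each of the $2^jn$ pairs of a tuple and a trial. In that row:

- $L_j\omega_j$ is $\sqrt{\delta^j/n}$ times the coefficient, times $f(z^0)$, times the first $\lfloor j/2\rfloor$ factors $g/\delta$.
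- $R_j\omega_j$ is $\sqrt{\delta^j/n}$ times the remaining $\lceil j/2\rceil$ factors $g/\delta$.

Both entries are known linear functions of $\omega_j$, bounded by $\sqrt{\delta^j/n}$. This gives (i). Moreover, $\langle L_j\omega_j,R_j\omega_j\rangle$ is the sampled estimate of order $j$, which gives (ii).

**Model II.** Write $\bar z=\widetilde\Sigma^{-1/2}z\sim N(0,I+\Delta)$, where $\Delta$ is linear in $\beta$ and $\|\Delta\|\le\delta$. After Gram–Schmidt on the whitened $A_i$, we may assume $\|\beta\|=\|\Delta\|_F\le\sqrt d$.

Observing $z_b$ amounts to observing $x=\Pi\bar z$, for an orthogonal projection $\Pi$ determined by $b$. Under MAR, the law of $z$ given $o$ is the Gaussian conditional law given $z_b$. Let $c_a=(I+\Delta)\widetilde\Sigma^{1/2}\theta_a$ and $H=-\Pi\Delta\Pi/\delta$. Then $\|c_a\|\le2$, $\|H\|\le1$, and
$$\mu(o,a)=c_a^\top(I+\Pi\Delta\Pi)^{-1}x=\sum_{j\ge0}\big\langle\delta^{j/2}H^{\lfloor j/2\rfloor}c_a,\ \delta^{j/2}H^{\lceil j/2\rceil}x\big\rangle.$$
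The two vectors in term $j$ are known linear functions of $\omega_j=((c_a)_a\otimes\beta^{\otimes\lfloor j/2\rfloor},\,\beta^{\otimes\lceil j/2\rceil})$. This defines $L_j,R_j$ when $\|x\|^2\le B$. Otherwise set them to zero.

Property (i) is immediate. The error in (ii) is at most $3\|\bar z\|(\delta^{k+1}+\mathbf 1\{\|\bar z\|^2>B\})$, so a Gaussian tail bound gives (ii). ∎

### B.2 Proof of Theorem 2

**Lemma B.1.** Let $-C_i\preceq G_i\preceq C_i$ be symmetric $D\times D$ matrices for $i\le n$. Let $\mathcal X=\{X\succeq0:\langle X,C_i\rangle\le1\text{ for all }i\}$. Then
$$\mathbb E\sup_{X\in\mathcal X}\sum_ig_i\langle X,G_i\rangle\le7\sqrt{nD\log(2D)}.$$

*Proof.* Restrict to the range of $\sum_iC_i$, and change basis so that $\sum_iC_i=I$. Then $\operatorname{tr}X\le n$ on $\mathcal X$, and at least half of the indices satisfy $\operatorname{tr}C_i\le2D/n$.

Write $G_i=C_i^{1/2}U_iC_i^{1/2}$ with $\|U_i\|\le1$. This shows $G_i^2\preceq\|C_i\|C_i$, so the sum of $G_i^2$ over those indices is at most $(2D/n)I$. By Lemma A.2, they contribute at most $2\sqrt{nD\log(2D)}$.

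Repeat the argument on the remaining indices, of which there are at most $n/2$. Finally, $2\sum_{t\ge0}2^{-t/2}<7$. ∎

Let $h^\circ\in\mathcal H$ be the point with $X_j=\omega_j\omega_j^\top$, which is feasible by Lemma 1. Put $\mathcal U=\mathcal H-h^\circ$. Since $\sum_j\rho^j\le2$, we have $\mathcal U\subset[-4B,4B]^{2n}$. Let $I=[n]$ and $I'=[2n]\setminus I$.

**Step 1: offset complexity.** Fix all the matrices and any $l\in\{0,\dots,k\}$. We claim that for $\Lambda\ge0$,
$$\mathbb E\sup_{u\in\mathcal U}\Big[\Lambda\sum_{i\in I}\varepsilon_iu_i-\|u\|_I^2\Big]\lesssim\Psi(\Lambda):=\Lambda^2\sum_{j\le l}D_j^2+\Lambda B\sum_{l<j\le k}\rho^j\sqrt{nD_j\log(2D_j)}.\tag{1}$$
The same bound holds for $I'$.

By Jensen's inequality, we may replace $\Lambda\varepsilon$ by $\Lambda'g$, where $\Lambda'=\sqrt{\pi/2}\,\Lambda$. On the coordinates in $I$, write $u=u'+u''$, where $u'$ collects the orders $j\le l$. Then $u'$ lies in a fixed subspace of dimension at most $\sum_{j\le l}D_j^2$. If $P$ is the projection onto that subspace,
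$$\Lambda'\langle g,u\rangle-\|u\|_I^2\le\tfrac14\Lambda'^2\|Pg\|^2+\Lambda'\langle g-Pg,u''\rangle.$$
The vector $Pg$ is centered and independent of $g-Pg$. Hence $\mathbb E\sup\langle g-Pg,u''\rangle\le\mathbb E\sup\langle g,u''\rangle$. Applying Lemma B.1 to each order $j>l$ proves (1).

**Step 2: labeled points.** Let $\hat u=\hat h-h^\circ$ and $\zeta_i=r_i-\mu(o_i,a_i)$. Near-optimality gives $\|\hat u\|_I^2\le2\sum_I(r_i-h_i^\circ)\hat u_i+1$. By the AM–GM inequality,
$$\tfrac12\|\hat u\|_I^2\le\sup_{u\in\mathcal U}\Big[4\sum_I\zeta_iu_i-\|u\|_I^2\Big]+8\|\mu-h^\circ\|_I^2+2.$$
Given the pairs and the matrices, the $\zeta_i$ are independent, centered and $O(1)$-sub-Gaussian. Symmetrize with an independent copy $\zeta'$. Then apply Lemma A.1 and (1) with $\Lambda=4\max_i|\zeta_i-\zeta_i'|$, which satisfies $\mathbb E\Lambda^2\lesssim\log(2n)\lesssim B^2$. Together with Lemma 1(ii), this gives
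$$\mathbb E\|\hat u\|_I^2\lesssim\Psi(B)+nB\rho^{2k+2}.$$

**Step 3: unlabeled points.** For every $u$,
$$\|u\|_{I'}^2-3\|u\|_I^2=2\sum_{i\le n}(u_{n+i}^2-u_i^2)-\|u\|_I^2-\|u\|_{I'}^2.$$
The law of the set $\mathcal U$ is invariant under swapping coordinates $i$ and $n+i$. We may therefore insert signs $\varepsilon_i$ into the sum without changing the expected supremum. Split that supremum between $I$ and $I'$. The map $t\mapsto2t^2$ is $16B$-Lipschitz on $[-4B,4B]$, so Lemma A.1 and (1) give
$$\mathbb E\|\hat u\|_{I'}^2\le3\,\mathbb E\|\hat u\|_I^2+O(\Psi(B)).$$
The index $i^*$ is uniform on $I'$ and independent of the input to the convex program. The squared error at the query therefore has mean $O(\Psi(B)/n+B\rho^{2k+2})$. Up to a factor $(Kdp\log4n)^{O(1)}$, this is at most
$$\frac{p^l}n+\frac1{\sqrt n}\sum_{l<j\le k}2^{-j}p^{j(1/4-\alpha)}+p^{-2\alpha(k+1)}.\tag{2}$$

**Step 4: choice of $l$.** Write $\kappa=\kappa(\alpha)$. The last term of (2) is at most $n^{-2(1-\kappa)}$ by the choice of $k$.

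If $\alpha\le1/4$, then $2(1-\kappa)=4\alpha/(1+4\alpha)$ and $p^k\le n^{2/(1+4\alpha)}$. Take $l=0$. The middle term is at most $p^{k(1/4-\alpha)}/\sqrt n\le n^{-4\alpha/(1+4\alpha)}$.

If $\alpha>1/4$, then $2(1-\kappa)=(1+4\alpha)/(3+4\alpha)$. Take the largest $l\le k$ with $p^l\le n^{2/(3+4\alpha)}$. The first term is at most $n^{-2(1-\kappa)}$. The middle term is empty or at most $p^{(l+1)(1/4-\alpha)}/\sqrt n\le n^{-2(1-\kappa)}$. ∎

### B.3 Proof of Theorem 3

Draw a fresh $o$ and evaluate every $\hat f_m(o,\cdot)$ with independent randomness. Let $\pi_m$ be the resulting action distribution. Let $\Delta(a)$ and $\hat\Delta_m(a)$ be the gaps of $a$ to the best action under $\mu$ and under $\hat f_m$. By construction,
$$1/\pi_m(a)\le K+\gamma_m\hat\Delta_m(a),\qquad\sum_a\pi_m(a)\hat\Delta_m(a)\le K/\gamma_m.$$
Define
$$e_m=\sum_a\pi_m(a)\big(\hat f_{m+1}(o,a)-\mu(o,a)\big)^2,\qquad u_m=\max_a\max\{\Delta(a)-2\hat\Delta_m(a),\ \hat\Delta_m(a)-2\Delta(a)\}.$$
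Given the earlier epochs, the data of epoch $m$ are i.i.d. Theorem 2 therefore gives $\mathbb Ee_m\le K/\gamma_m^2$.

Put $\tau_m=(u_m+K/\gamma_m)/16+4\gamma_me_m$. By the AM–GM inequality,
$$|\hat f_{m+1}(o,a)-\mu(o,a)|\le\sqrt{(K+\gamma_m\hat\Delta_m(a))\,e_m}\le\Delta(a)/8+\tau_m.$$
It follows that $\frac78\Delta-2\tau_m\le\hat\Delta_{m+1}\le\frac98\Delta+2\tau_m$. Hence $u_{m+1}\le4\tau_m$, and
$$\mathbb Eu_{m+1}\le\tfrac14\mathbb Eu_m+17K/\gamma_m,\qquad\mathbb Eu_1\lesssim\sqrt d.$$
A round of epoch $m$ has expected regret at most $2K/\gamma_m+\mathbb Eu_m$. Summing over the epochs gives
$$\operatorname{Reg}(T)\lesssim\sqrt d+\sum_{m\le\log_2(T+1)}2^m\sqrt{K\,\mathsf{Err}(2^{m-1})}.$$
This is the claimed bound. Each round makes $K$ calls to $\mathsf{Lift}$, so the algorithm is efficient. ∎

## Appendix C: Proofs in Section 5

Throughout, constants may depend on $k$, and $\lambda=1/\log p$.

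### C.1 From Low Regret to a Test

Call the part of an item other than $\ell$ its *design*. We first convert the labels into independent variables $Y_i\sim N(\lambda x_i,1)$, with hidden values $x_i\in[-1,1]$.

For planted sums, take $x_i=v_i/M$ and $Y_i=\lambda\ell_i+N(0,1-\lambda^2)$.

For XOR, let $q$ be the density of $\frac12N(\lambda,1)+\frac12N(-\lambda,1)$. Draw $Y_i$ from the density
$$\big(1+\ell_i\operatorname{clip}(\tfrac54\tanh\lambda Y)\big)\,q(Y).$$
In the planted case put $x_i=\chi_{e_i}(s)$. After averaging over the flip, this density equals that of $N(\lambda x_i,1)$ on $|Y|\le\log p$, because $\tanh1<4/5$. The total variation error is negligible. In the null case $Y_i\sim q$, which corresponds to a uniform sign $x_i$.

In both problems, the null values $x_i$ are i.i.d., symmetric and independent of the designs. The planted values are determined by the designs and $s$. With probability $1-o(1)$, a constant fraction of them satisfy $|x_i|\ge1/2$. For planted sums this follows from (4) below.

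**Lemma C.1.** Let $N\ge p^2$ and $1/\epsilon\ge p$ be polynomially bounded in $p$, and put $T=\lceil N/(p\epsilon^2)\rceil$. Suppose each planted list of designs and secret defines a bandit instance with actions $\pm1$ and rewards $a_ty_t$. Suppose each round uses a uniform index $i_t\in[N]$. Suppose the DM's inputs and a weight $w(o)$ are efficiently computable from the designs, and that:

- **(R1)** An efficient simulator, knowing only the designs, draws $(i,o)$ with $i$ uniform, receives $X\sim N(w(o)x_i,1)$, and outputs $y$. The law of $(i,o,y)$ is within negligible total variation of a true round.
- **(R2)** Whenever $w(o)\ne0$, we have $\mu(o,a)=a\,c(o)w(o)x_i$ up to negligible error, with $c(o)\ge1/\log p$.
- **(R3)** For every list and every $i$, the simulator has $|w(o)|\le\epsilon p^{1/20}$ except with negligible probability. It has $|w(o)|\gtrsim\epsilon$ with probability at least $p^{-o(1)}$.

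If an efficient algorithm has $\operatorname{Reg}(T)\le T\epsilon/p$ on these instances, then a polynomial-time test succeeds.

*Proof.* Split $Y_i$ into $Y_i',Y_i''=(Y_i\pm g_i)/\sqrt2$. Given $x_i$, these are independent $N(\lambda'x_i,1)$ variables, with $\lambda'=\lambda/\sqrt2$.

Draw all $T$ pairs $(i_t,o_t)$ and write $w_t=w(o_t)$. With probability $1-o(1)$, each index occurs at most $2T/N$ times and every $|w_t|\le\epsilon p^{1/20}$. We work on this event. The vector $w^{(i)}=(w_t)_{t:i_t=i}$ then satisfies $\|w^{(i)}\|^2\le4p^{-9/10}<\lambda'^2$. So we can generate
$$X^{(i)}=w^{(i)}Y_i'/\lambda'+N\big(0,\ I-w^{(i)}w^{(i)\top}/\lambda'^2\big)\ \sim\ N(x_iw^{(i)},I).$$
Feed these variables to the simulator, and run the algorithm with its time bound enforced. Define
$$A_i=\sum_{t:i_t=i}a_tw_t,\qquad G=\sum_iA_ix_i,\qquad Z=\sum_iA_iY_i''/\lambda'.$$
The test answers "planted" if $Z>T\epsilon p^{-1/4}$. Note that $|A_i|\le\bar A:=2T\epsilon p^{1/20}/N$. The difference $Z-G$ has standard deviation at most $\bar A\sqrt N/\lambda'=o(T\epsilon p^{-1/4})$, so it suffices to study $G$.

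*Null case.* Condition on everything the simulator and the algorithm have seen. Then the $A_i$ are fixed and the $x_i$ are independent. Given also $|x_i|$, symmetry shows that $x_i$ has mean $|x_i|\tanh(|x_i|\langle w^{(i)},X^{(i)}\rangle)$. Hence
$$\mathbb E|G|\le\bar A\Big(\sqrt N+\sum_i\mathbb E\big|\langle w^{(i)},X^{(i)}\rangle\big|\Big)\lesssim T\epsilon p^{-2/5}.$$

*Planted case.* By (R3) and a Chernoff bound, $\sum_t|w_tx_{i_t}|\ge T\epsilon p^{-o(1)}$ with probability $1-o(1)$. In the true instance, (R2) shows that the nonnegative quantity $\sum_t|w_tx_{i_t}|-G$ has mean at most $(\operatorname{Reg}(T)+1)\log p$. It is therefore at most $T\epsilon p^{-1/2}$ with probability $1-o(1)$. By (R1), the same holds in the simulation. Thus $G\ge T\epsilon p^{-o(1)}$ with probability $1-o(1)$. ∎

### C.2 Hard Instances in Model I

We treat XOR as the case of a single term $r$, with $c_r=\sigma_r=1$.

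The covariates are $z=(i,r,\zeta)$, with $\zeta\in\{\pm1\}^k$. The uniform index $i$ is always observed, and $(e_r,\sigma_r)$ refers to its design. Under the pre-trained model, $r$ has probability proportional to $c_r$, and $\zeta$ is independent and uniform. Set
$$\psi_j=\frac1k\sum_{l\le k}\mathbf 1\{(e_r)_l=j\}\,\zeta_l,\qquad\beta=\delta s,\qquad y=\sigma_r\prod_l\zeta_l,\qquad f^*(z,a)=ay,\qquad\xi=0.$$
With probability $1/2$, the pair $(r,\zeta)$ is drawn from the pre-trained law and revealed. Otherwise it is drawn from the tilted law and hidden. This is an instance of Model I with $d=1$.

The tilt has the same normalizer $\cosh^k(\delta/k)$ for every $r$. So on a hidden round,
$$\mathbb E[y\mid o]=\tanh^k(\delta/k)\,\frac{\sum_rc_r\sigma_r\chi_{e_r}(s)}{\sum_rc_r}=\epsilon x_i.$$
For XOR, $\epsilon=\tanh^k(\delta/k)\asymp p^{-\alpha k}$. For planted sums, $\epsilon=\tanh^k(\delta/k)/(Q-1)\asymp p^{-(\alpha+1/4)k}$.

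Revealed rounds do not involve $s$. We simulate them exactly and give them weight $w=0$. On hidden rounds, take $w=\epsilon\log p$ and output $y\in\{\pm1\}$ with mean $\operatorname{clip}(X/\log p)$. Clipping occurs with negligible probability, so (R1)–(R3) hold.

### C.3 Hard Instances in Model II

Here the designs are XOR tuples. Put $\epsilon=\delta^k$, $\eta=2^{-\lceil\log^2p\rceil}$ and $J=\lceil\log^3p\rceil$.

**Covariates.** Take standard normal latent variables $g$ and $u_{l,j},v_{l,j}$, for $l\in[k]$ and $j\in[p]$. They are jointly Gaussian, and uncorrelated except that $\operatorname{Cov}(u_{l,j},v_{l,j})=\delta s_j$. The *nodes* are
$$u_{1,j},\qquad v_{l,j}+u_{l+1,j'}\quad(l<k),\qquad v_{k,j}+g.$$
Every covariate carries its own independent $N(0,1)$ noise. Each node $h$ has one *lead* covariate $h+\text{noise}$, and *probes* $2^{-j}h+\text{noise}$ indexed by $(t,j)\in[J]^2$. One more covariate is $y=g+\text{noise}$. The reward is $ay$.

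Thus $d\le p^3$ for large $p$, and $\Sigma=I+A\Gamma_sA^\top$ for a known matrix $A$. The matrix $\Gamma_s-I$ is linear in $s$ and has norm $\delta$. With $\widetilde\Sigma=I+AA^\top$, the conditions of Model II on $\Sigma$ and $\theta_a$ hold.

**Mechanism.** To *steer* a node, read its lead, call the value $S$, and set $V=1$. Then do the following for $t=1,\dots,J$, stopping as soon as $|S|\notin(\eta,1]$:

1. Choose $c=2^{-j}\in(|S|/64,\,|S|/32]$.
2. Read the value $\zeta$ of probe $(t,j)$.
3. Update $S\leftarrow S+c\zeta$ and $V\leftarrow V+c^2$.

Steering *succeeds* if it ends with $|S|\le\eta$. Always $1\le V\le J$.

The mechanism draws a uniform index $i$, with tuple $e$, and considers the chain
$$h_0=u_{1,e_1},\qquad h_l=v_{l,e_l}+u_{l+1,e_{l+1}}\quad(0<l<k),\qquad h_k=v_{k,e_k}+g.$$
It steers $h_1,\dots,h_k$ in order and halts at the first failure. If all succeed, it reads the lead $S_0$ of $h_0$ and sets $V_0=1$. Everything that was read is revealed.

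This mechanism is MAR (compare Robins and Gill, 1997). Indeed, for fixed $i$, a run that reads exactly the set $b$ is unchanged when coordinates outside $b$ are altered.

**Lemma C.2.** Under the *reference law*, in which all covariates are i.i.d. $N(0,1)$, steering succeeds with probability at least $1/20$ for large $p$.

*Proof.* For all real $x$, we have $|1+x|^{1/2}\le1+x/2-x^2/8+|x|^3$. For $x\ge-1$ this follows from Taylor's theorem, and for $x<-1$ from $|1+x|^{1/2}\le|x|/2$. So for $u\in(1/64,1/32]$,
$$\mathbb E|1+u\zeta|^{1/2}\le1-u^2/8+1.6u^3\le1-2^{-16}.$$
Each step therefore contracts the conditional mean of $|S|^{1/2}$ by this factor.

The lead satisfies $|S|\le1/4$ with probability above $0.19$. From there, the maximal inequality shows that $|S|$ ever exceeds $1$ with probability at most $1/2$. The probability that $|S|\in(\eta,1]$ after $J$ steps is at most $\eta^{-1/2}(1-2^{-16})^J=o(1)$. ∎

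**Likelihood of a round.** Put $h_{k+1}=g$, $S_{k+1}=y$ and $V_{k+1}=1$. Unread nodes have $S_l=V_l=0$. Write $S=(S_l)$ and $V=\operatorname{diag}(V_l)$.

The covariance $C_s$ of $(h_0,\dots,h_{k+1})$ is tridiagonal. Its diagonal is $(1,2,\dots,2,1)$ and its off-diagonal is $(\delta s_{e_1},\dots,\delta s_{e_k},1)$, so $\|C_s\|\le4$. Given $i$, the density of $(o,y)$ relative to the reference law is
$$\mathcal L_s(S)=\mathbb E_h\,e^{h^\top S-h^\top Vh/2}=\det(I+C_sV)^{-1/2}\exp\big(\tfrac12S^\top(C_s^{-1}+V)^{-1}S\big).\tag{3}$$
Let the subscript $+$ denote the all-ones secret. Let $D$ be diagonal, with $D_0=1$, $D_l=s_{e_1}\cdots s_{e_l}$ for $1\le l\le k$, and $D_{k+1}=D_k=x_i$. Then $C_s=DC_+D$, so $\mathcal L_s(S)=\mathcal L_+(DS)$.

**Proof of (R1).** The simulator draws $(i,o)$ from the all-ones instance. In that instance, $y$ has conditional law $N(\mu_+(o),v(o))$ with $1\le v(o)\le2$. After a failure, the simulator sets $w=0$ and draws $y$ from this law. After full success, it sets $w=\mu_+/\sqrt v$ and outputs $y=\sqrt v\,X$, which has law $N(x_i\mu_+,v)$.

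We compare the two densities in each case.

- *Full success.* The simulated density is $\mathcal L_+(S_0,\dots,S_k,x_iS_{k+1})$. Its argument differs from $DS$ only in the signs of $S_1,\dots,S_k$.
- *Failure at $l$.* The simulated density is $\mathcal L_+(S)$. Since $\mathcal L_+$ is even, the true density is $\mathcal L_+(D_lDS)$. If $l=k$, the last coordinate of this argument is $S_{k+1}$. If $l<k$, the sign of that coordinate is irrelevant, because $g$ is independent of $h_1,\dots,h_l$. So only the signs of $S_1,\dots,S_{l-1}$ differ.

In both cases, every coordinate whose sign differs is at most $\eta$ in absolute value. By (3), the log ratio of the densities is at most $8\sqrt k\,\eta\|S\|$ in absolute value. Since $\|S\|\le\|z\|_1$, the Kullback–Leibler divergence is negligible. Pinsker's inequality gives (R1).

**Proof of (R2).** After full success, the likelihood of the nodes is that of observations $S_l/V_l=h_l+N(0,1/V_l)$, for $0\le l\le k$. For the all-ones secret, these observations have a tridiagonal covariance $W$, with diagonal in $[2,3]$ and off-diagonal $\delta$. Its eigenvalues lie in $[1,4]$. Among these nodes only $h_k$ is correlated with $y$, and the covariance is $1$. So
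$$\mu_+=\sum_{l\le k}(W^{-1})_{kl}\frac{S_l}{V_l}=\frac{(-\delta)^k}{\det W}\,S_0+O(\eta).$$
For the secret $s$, the entry $(W^{-1})_{kl}$ is multiplied by $D_kD_l$. The true conditional mean of $y$ is therefore $x_i\mu_++O(\eta)$. This is (R2) with $c=\sqrt v$.

**Proof of (R3).** The lead of $h_0$ is $N(0,2)$, so it is at most $\log p$ in absolute value except with negligible probability. This gives the upper bound on $|w|$.

For the lower bound, consider the event of full success with $|S_0|\ge1$, on which $|w|\gtrsim\epsilon$. By Lemma C.2, its reference probability is at least $0.3\cdot20^{-k}$. Formula (3) with $S_{k+1}=V_{k+1}=0$ shows that the density of $o$ is at least $(1+4J)^{-(k+2)/2}=p^{-o(1)}$. This proves (R3).

### C.4 Proofs of Theorems 4 and 6

Let $\alpha>0$. Each construction has $N=\lceil p^{\nu k}\rceil$, $Kdp\le2p^4$ and $\epsilon\asymp p^{-\tau k}$. Here $\tau=\alpha$ for XOR and $\tau=\alpha+1/4$ for planted sums. In Lemma C.1,
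$$T\asymp p^{(\nu+2\tau)k-1},\qquad T\epsilon/p\asymp p^{(\nu+\tau)k-2}.$$
Suppose an efficient algorithm attains an exponent $\kappa<(\nu+\tau)/(\nu+2\tau)$. For every large enough $k$, we then have $(Kdp)^CT^\kappa\le T\epsilon/p$ for all large $p$. Lemma C.1 gives a successful test, contrary to the relevant conjecture.

For XOR, letting $\nu\uparrow1/2$ gives the lower bound
$$\frac{1+2\alpha}{1+4\alpha}=\frac12+\frac1{2+8\alpha}.$$
For planted sums, letting $\nu\uparrow1$ gives
$$\frac{5+4\alpha}{6+8\alpha}=\frac12+\frac1{3+4\alpha}.$$
The case $\alpha=0$ follows because its class of instances contains all the others. The matching upper bounds come from Theorem 3, or from the trivial exponent $1$ when $\alpha=0$. ∎

### C.5 Proof of Theorem 5

**The law of one item.** Before conditioning, $U_j=\sum_l2^lu_{(j,l)}$ is uniform on the $Q$ odd integers in $(-Q,Q)$. Let $F_m$ be the mass function of $U_1+\dots+U_m$. It is symmetric. For $m\ge2$ it satisfies $|F_m(x+2)-F_m(x)|\le Q^{-2}$, since this holds for $m=2$ and is preserved by convolution. By Cauchy–Schwarz, $F_M(0)=\sum_xF_{M/2}(x)^2\ge1/(MQ)$.

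For $k\ge9$ and large $p$, we have $Q\ge M^2$. So for even $v$ with $|v|\le M$,
$$\frac1{2MQ}\le\tfrac12F_M(0)\le F_M(v)\le\tfrac32F_M(0).\tag{4}$$
Next, $P(U_1=x\mid v)=F_{M-1}(v-x)/(QF_M(v))$. By symmetry, the Lipschitz bound and (4), this differs from $P(U_1=-x\mid v)$ by at most $2M^2/Q^2$. Each sign $u_{(1,l)}$ is an odd function of $U_1$. Hence $|\mathbb E[u_r\mid v]|\le2M^2/Q$ for every $r$.

For $S\subset\mathcal R$, put $u_S=\prod_{r\in S}u_r$ and $W_S=\mathbb E(\mathbb E[u_S\mid\ell])^2\le1$. By Jensen's inequality, $W_S\le\mathbb E(\mathbb E[u_S\mid v])^2$. The bias bound, Parseval's identity and (4) then give
$$W_{\{r\}}\le4M^4/Q^2,\qquad\sum_SW_S\le\mathbb E[1/F_M(v)]\le2MQ.$$

**The projected likelihood ratio.** Given $s$, one item has likelihood ratio
$$L_s=\sum_S\mathbb E[u_S\mid\ell]\prod_{r\in S}\sigma_r\chi_{e_r}(s).$$
For independent secrets $s,s'$, put $q=\langle s,s'\rangle/p$. Then
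$$\Phi(q):=\mathbb E_{\rm null}[L_sL_{s'}]-1=\sum_{S\ne\emptyset}W_S\,q^{k|S|},$$
and therefore
$$|\Phi(q)|\le\frac{4|\mathcal R|M^4}{Q^2}|q|^k+|\mathcal R|^2|q|^{2k}+2MQ|q|^{3k}.$$
Expand the full likelihood ratio as $\mathbb E_s\prod_i(1+(L_s(\text{item}_i)-1))$. Terms indexed by different sets of items are orthogonal. With $D=\lfloor p^{(1-\nu)/2}\rfloor$, the square of the supremum in the theorem thus equals
$$\sum_{t=1}^D\binom Nt\mathbb E\,\Phi(q)^t\le\sum_{t=1}^D\big(N\|\Phi(q)\|_{L_t}\big)^t.$$
Khintchine's inequality gives $\mathbb E|q|^m\le(m/p)^{m/2}$ for $m\ge2$. Using $|\mathcal R|\le p^2$, we obtain, uniformly over $t\le D$,
$$N\|\Phi(q)\|_{L_t}\lesssim p^{6-3(1-\nu)k/4}+p^{4-(1-\nu)k/2}+p^{1-(2-\nu)k/4}.$$
All three exponents are negative for large $k$, so the sum tends to zero. ∎
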